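# THE SMOOTHED SIZE OF THE EFFICIENT SET OF MULTIOBJECTIVE OPTIMIZATION PROBLEMS WITH AFFINE EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective programs with $m$ affine inequality and complementarity constraints and a fixed number of objectives with Lipschitz gradients. Gaussian noise of size $\sigma$ is added to the right-hand sides and to the linear terms of the objectives. Suppose that the dimension, the radius of the search region, the smoothness constants and $1/\sigma$ are polynomial in $m$. We prove that, with high probability, the weakly efficient points in that region have at most $\exp(\exp(O(\sqrt{\ln m})))$ different active sets. No convexity, monotonicity, constraint qualification or error bound is assumed. The bound is sharp up to the constant in the inner exponent: for some problems with two linear objectives, the perturbed efficient set has $\exp(\exp(\Omega(\sqrt{\ln m})))$ connected components.

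*2020 Mathematics Subject Classification.* Primary: 90C29, 90C33; Secondary: 68Q87.

*Key words and phrases.* Multiobjective optimization, equilibrium constraints, efficient set, smoothed analysis, homotopy method.

## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R^p$ be a smooth map and write $z=(x,y)\in\mathbb R^d$. We consider the multiobjective optimization problem with equilibrium constraints (MOPEC)

$$\min f(z)\quad\text{s.t.}\quad Gz\le h,\quad y\in S(x), \tag{1}$$

where $S(x)$ is the solution set of the parametric variational inequality

$$y\ge\underline y,\qquad (Mz+q)^T(v-y)\ge0\quad\forall v\ge\underline y. \tag{2}$$

Such problems arise when a leader with several goals acts on a system in equilibrium [9]. Their optimality conditions were studied by Ye and Zhu [16] and by Mordukhovich [12]. Zhang, Zhang and Liu [17] proposed a homotopy that is followed from almost any interior point toward one K-K-T point. They identified two sources of difficulty: the feasible set need not be convex or connected, and there are several objectives.

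A decision maker usually wants the whole efficient set. A method that traces this set along continuous curves needs a start in every component, and it must visit every complementarity piece that the set meets. There can be exponentially many of both. For example, with $0\le y_t\perp 2^{-t}-y_t\ge0$ and objectives $\pm\sum_ty_t$, every feasible point is efficient. Probability-one homotopies and genericity theorems [14] remove degeneracy by a random choice, but they do not estimate these numbers. We ask how many pieces survive a small random perturbation.

For two related classes the answer is polynomial. Spielman and Teng [15] bounded the two-dimensional shadows of perturbed polyhedra, which contain the efficient frontiers of biobjective linear programs. Kelner and Spielman [8] and Bach et al. [1] obtained shadow bounds without perturbing the constraint matrix. For binary and bounded integer programs, polynomial bounds on the number of efficient points are due to Beier and Vöcking [2], Röglin and Teng [13], Moitra and O'Donnell [11], and Brunsch and Röglin [6]; see [5] for lower bounds. The first group of results uses convexity. The second uses the unit distance between integer points. Problem (1) has neither property, and we know of no earlier subexponential bound for it.

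In this paper we show that the answer for (1) is neither polynomial nor exponential. Let $m$ be the number of constraints and fix $p\ge2$. Perturb $h,q,\underline y$ and the linear terms of $f$ by Gaussian noise of size $1/m$, and leave $G$ and $M$ unchanged. For normalized problems with at most $m$ variables and objectives with Lipschitz gradients, the worst-case median number of efficient active sets in the ball of radius $m$ is

$$\exp\big(\exp(\Theta(\sqrt{\ln m}))\big). \tag{3}$$

This is smaller than $2^{m^a}$ for every $a>0$ and larger than $2^{(\ln m)^a}$ for every $a$. The upper bound allows nonconvex objectives and arbitrary matrices. The lower bound uses linear objectives, a nonmonotone lower level and upper-level constraints that involve $y$. For linear objectives and feasible sets inside the ball, (3) also describes the number of connected components.

We use three known ideas: a grid in objective space as in [11], Minty's parametrization of monotone graphs [10], and the winner and loser gaps of Beier and Vöcking [3]. The new ingredients are a recursion over scales, which bounds the number of nearly active constraints, and a construction that shows this recursion to be of the right order.

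Section 2 states the model, and Section 3 gives two probabilistic estimates. Section 4 contains the main results and the proof of the upper bound. Section 5 constructs the examples for the lower bound. Section 6 concludes.

## 2. Preparation

Condition (2) is equivalent to $0\le y-\underline y\perp Mz+q\ge0$. Write all the inequalities in (1) and (2) as $a_i^Tz\le b_i$, $i=1,\dots,m$, and put

$$s_i(z)=b_i-a_i^Tz,\qquad I(z)=\{i:s_i(z)=0\}.$$

Let $\mathcal F$ be the family of index sets that contain at least one index from every complementary pair. The feasible set is

$$E=\{z: s_i(z)\ge0\ \text{for all } i,\ I(z)\in\mathcal F\}.$$

The upper bound uses only that $\mathcal F$ is closed under taking supersets. It therefore also covers equations, cardinality constraints and other disjunctions of active constraints.

Throughout, $m,p\ge2$, $\rho,L\ge1$ and $0<\sigma\le1$. Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $\mathbb B=\{z:\|z\|\le\rho\}$.

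**Assumption 1.**

(A1) $\|a_i\|\le1$ for all $i$.

(A2) The functions $\bar f_1,\dots,\bar f_p$ are differentiable. On $\mathbb B$, each $\nabla\bar f_k$ is $L$-Lipschitz and has norm at most $L$.

(A3) $b=\bar b+\sigma\xi_0$ and $f_k(z)=\bar f_k(z)+\sigma\xi_k^Tz$, where $\xi_0,\dots,\xi_p$ are independent standard Gaussian vectors.

We may assume $\bar f(0)=0$.

**Definition 2.1.** A point $z\in E$ is *efficient* if no $z'\in E$ has $f(z')\le f(z)$ and $f(z')\ne f(z)$. It is *weakly efficient* if no $z'\in E$ has $f_k(z')<f_k(z)$ for all $k$. We write $N_\rho$ for the number of different sets $I(z)$ among the weakly efficient points $z\in\mathbb B$.

For $B\in\mathcal F$, let $V_B=\{v:a_i^Tv=0,\ i\in B\}$. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$. A pair $(B,z)$ is *$\eta$-critical* if

$$\Big\|\Pi_{V_B}\sum_k\lambda_k\nabla f_k(z)\Big\|\le\eta\quad\text{for some }\lambda\ge0\text{ with }\sum_k\lambda_k=1 .$$

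**Lemma 2.2.** *If $z$ is weakly efficient, then $(I(z),z)$ is $0$-critical.*

*Proof.* Otherwise Gordan's theorem gives $v\in V_{I(z)}$ with $\nabla f_k(z)^Tv<0$ for all $k$. For small $t>0$, the point $z+tv$ is feasible and improves every objective. ∎

## 3. Some definitions and properties

Fix $\varepsilon\in(0,1)$ and put

$$H=\frac{100\,m\,d\,p\,\rho L}{\sigma\varepsilon},\qquad K=H^{10}.$$

A standard Gaussian vector of dimension at most $H$ has norm above $H$ with probability at most $2^{H/2}e^{-H^2/4}\le K^{-2}$. Let $\mathcal G$ be the event that $\|\xi_k\|\le H$ for $k=1,\dots,p$. On $\mathcal G$ we have $\|\nabla f_k\|\le2H$ and $|f_k|\le H^2$ on $\mathbb B$.

For $\eta\ge0$, $\tau\in\mathbb R^p$ and $0<\gamma\le1$, define

$$X(\eta)=\{(B,z):B\in\mathcal F,\ z\in\mathbb B,\ s_i(z)=0\ (i\in B),\ s_i(z)\ge-\eta\ (i\notin B)\},$$

$$\varphi_\tau(z)=\max_k\,(f_k(z)-\tau_k),\qquad \Gamma(\gamma)=\gamma\mathbb Z^p\cap[-2H^2,2H^2]^p .$$

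The points of $X(0)$ are feasible, and $|\Gamma(\gamma)|\le(K/\gamma)^p$. A *$\gamma$-minimizer* is a point whose value exceeds the minimum by at most $\gamma$. A set of points is *$\mu$-separated* if their mutual distances exceed $\mu$.

**Lemma 3.1.** *For fixed $\tau$ and $\eta$, the probability that $\varphi_\tau\le0$ somewhere on $X(\eta)$ but nowhere on $X(0)$ is at most $m\eta/\sigma$.*

*Proof.* Relax the rows one at a time. In the event considered, a pair with $\varphi_\tau\le0$ first appears when some row $i$ is relaxed, and this pair has $i\notin B$. Let $\theta$ be the minimum of $a_i^Tz$ over all pairs with $i\notin B$ and $\varphi_\tau(z)\le0$ that satisfy the current conditions on the other rows. Then $\theta$ does not depend on $b_i$, and $b_i<\theta\le b_i+\eta$. This has probability at most $\eta/\sigma$. ∎

**Lemma 3.2.** *Fix $\tau$, $\eta$, $0<\mu\le1$ and $0<\gamma\le\mu^2/K$. Let $n$ be the largest size of a $\mu$-separated set of $\gamma$-minimizers of $\varphi_\tau$ on $X(\eta)$. Then $\mathbb E[n\,1_{\mathcal G}]\le3$.*

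*Proof.* Let $w=(\sigma/p)\sum_{k\ge1}\xi_k$. This vector has covariance $(\sigma^2/p)I$ and is independent of $b$ and of the vectors $\sigma\xi_k-w$. Condition on the latter data. Then $X(\eta)$ is fixed, and $\varphi_\tau(z)=\psi(z)+w^Tz$ with $\psi$ fixed. On $\mathcal G$ we have $\|w\|\le H$.

Put $\alpha=H^{-5}$. If $z,z'$ are $\gamma$-minimizers for $w,w'$, then $(w-w')^T(z-z')\le2\gamma$. Hence

$$\|w-w'\|^2\le\|(w-\alpha z)-(w'-\alpha z')\|^2+4\alpha\gamma. \tag{4}$$

Let $\Sigma$ be the set of $(w,u)$ such that $\|w\|\le H$ and $\|u-w+\alpha z\|\le\alpha\mu/2$ for some $\gamma$-minimizer $z$ for $w$. For fixed $w$, the section of $\Sigma$ contains $n$ disjoint balls of radius $\alpha\mu/2$. For fixed $u$, the section has diameter at most $\alpha\mu+2\sqrt{\alpha\gamma}$ by (4). By the isodiametric inequality [7], its volume is at most that of a ball of this diameter.

On $\Sigma$ we have $\|u-w\|\le H^{-4}$, so the Gaussian density at $w$ is at most twice the density at $u$. Integrating over $\Sigma$ in both orders gives

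$$\mathbb E[n\,1_{\|w\|\le H}]\le2\big(1+2\sqrt{\gamma/\alpha}/\mu\big)^d\le2(1+2H^{-5/2})^d\le3.\qquad∎$$

**Definition 3.3.** Let $Y=\{f(z):z\in\mathbb B\text{ weakly efficient}\}$ and $\eta(\gamma)=(\gamma/K)^{p+1}$. For $v\in Y$, let $Z_\gamma(v)$ be the set of $\eta(\gamma)$-critical pairs $(B,z)\in X(\eta(\gamma))$ with $f(z)\le v+\gamma\mathbf 1$. Let $\Lambda(\gamma)$ be the maximum, over $v\in Y$, of the number of different sets $B$ in $Z_\gamma(v)$. We put $\Lambda(\gamma)=0$ if $Y$ is empty.

Clearly $\Lambda(\gamma)\le2^m$.

## 4. Main results

The next lemma is the main step. If there are few candidate active sets at one scale, then the finer part of the noise leaves few nearly active constraints at the next scale. This shortens the list of candidates again.

**Lemma 4.1.** *Let $g\ge2$ be an integer, $g'=50pg$, $\gamma=K^{-g}$, $\gamma'=K^{-g'}$ and $\ell\ge0$. Then*

$$\mathbb P\big(\mathcal G,\ \Lambda(\gamma)\le K^\ell,\ \Lambda(\gamma')>K^{\ell/g+7pg'}\big)\le4/K .$$

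*Proof.* Put

$$\eta=\eta(\gamma),\quad \eta'=\eta(\gamma'),\quad \nu=\eta/K,\quad \mu=\nu\gamma/K^2,\quad \theta=\mu^2/K^2,\quad \delta=\theta^2,$$

and $r=\lceil(\ell+7pg')/g\rceil$. Since $\mu\ge K^{-5pg}$, we have $\eta'\le\gamma'\le\delta^2/K^2$. Also $|\Gamma(\gamma')|\le K^{2pg'}$.

Because $p\nu^2\le\sigma^2$, we can split the noise as

$$b=b^\circ+\nu u,\qquad f_k(z)=f_k^\circ(z)+\nu w^Tz .$$

Here $u$ and $w$ are standard Gaussian vectors, independent of each other and of $(b^\circ,f^\circ)$.

We work on the event that $\mathcal G$ holds and $\Lambda(\gamma)\le K^\ell$. After discarding three events of probability at most $1/K$ each, we may assume the following.

(a) The event of Lemma 3.1, with $\eta'$, occurs for no point of $\Gamma(\gamma')$.

(b) For every $\tau\in\Gamma(\gamma')$, consider $\varphi_\tau$ on $X(\eta')$. Every $\mu$-separated set of $4\theta$-minimizers, and every $\delta/2$-separated set of $3\gamma'$-minimizers, has at most $K^{3pg'}$ points. This follows from Lemma 3.2 and Markov's inequality.

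(c) $\|u\|\le H$ and $\|w\|\le H$.

For $v\in Y$ choose $\tau(v)\in\Gamma(\gamma')$ with $v+\gamma'\mathbf 1\le\tau(v)\le v+2\gamma'\mathbf 1$. No feasible point has $f\le\tau(v)-3\gamma'\mathbf 1$. By (a), no pair of $X(\eta')$ has this property either. Therefore

$$\text{every pair of }Z_{\gamma'}(v)\text{ is a }3\gamma'\text{-minimizer of }\varphi_{\tau(v)}\text{ on }X(\eta'). \tag{5}$$

**Claim.** *Outside a further event of probability $1/K$, every pair $(B,z)\in Z_{\gamma'}(v)$, $v\in Y$, has fewer than $2r$ indices $i\notin B$ with $s_i(z)\le\delta$.*

Fix $\tau\in\Gamma(\gamma')$ and an index set $I$ with $|I|=2r$. Call $(B,z)$ *bad* if it lies in some $Z_{\gamma'}(v)$ with $\tau(v)=\tau$, if $B\cap I=\emptyset$, and if $s_i(z)\le\delta$ on $I$. Then $|s_i(z)|\le\delta$ on $I$.

Condition on $f^\circ$, on $b_i$ for $i\notin I$, and on $b_i^\circ$ for $i\in I$. Let $\mathcal L$ be the family of sets $B\in\mathcal F$, disjoint from $I$, for which some $z\in\mathbb B$ satisfies:

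- $s_i(z)=0$ on $B$, $s_i(z)\ge-\eta$ for $i\notin I$, and $a_i^Tz\le b_i^\circ+\eta/2$ on $I$;
- $f^\circ(z)\le\tau+(\gamma/2)\mathbf 1$;
- $(B,z)$ is $\eta/2$-critical for $f^\circ$.

This family is determined by the conditioning. By (c), passing between $(b,f)$ and $(b^\circ,f^\circ)$ changes right-hand sides and gradients by at most $\eta/4$, and values by at most $\gamma/4$. Hence, if a bad pair $(B,z)$ exists, then $B\in\mathcal L$ and every member of $\mathcal L$ occurs in $Z_\gamma(v)$. We may thus assume $|\mathcal L|\le K^\ell$.

Fix $B\in\mathcal L$. Let $A_I$ be the matrix with rows $a_i^T$, $i\in I$. Let $\varsigma$ be the $r$-th largest singular value of $A_I\Pi_{V_B}$, with $\varsigma=0$ if $r>d$. We use that a standard Gaussian vector in $\mathbb R^r$ lies in a given ball of radius $R$ with probability at most $R^r$.

*Case 1: $\varsigma\le\theta$.* There is an $r$-dimensional subspace $U\subset\mathbb R^I$ with $\|\Pi_UA_I\Pi_{V_B}\|\le\theta$. Fix $z_0\in\mathbb B$ with $s_i(z_0)=0$ on $B$. If $(B,z)$ is bad, then

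$$\|\Pi_U(b_I-A_Iz_0)\|\le\sqrt m\,\delta+2\rho\theta\le K\mu .$$

So $\Pi_Uu_I$ lies in a given ball of radius $K\mu/\nu=\gamma/K$. This has probability at most $(\gamma/K)^r$.

*Case 2: $\varsigma>\theta$.* Let $V\subset V_B$ be spanned by the first $r$ right singular vectors. Condition also on $u$ and on $w-\Pi_Vw$. This determines the set

$$P=\{z:(B,z)\in X(\eta'),\ |s_i(z)|\le\delta\text{ on }I\},$$

the functions $\tilde f_k(z)=f_k(z)-\nu(\Pi_Vw)^Tz$, and $\tilde\varphi=\max_k(\tilde f_k-\tau_k)$.

For $z,z'\in P$ we have $\|\Pi_V(z-z')\|\le2\sqrt m\,\delta/\theta=2\sqrt m\,\theta$. Under (c), the difference $\varphi_\tau-\tilde\varphi$ therefore oscillates by at most $\theta$ on $P$.

Let $P^\circ$ be the set of $2\theta$-minimizers of $\tilde\varphi$ on $P$. It is also determined by the conditioning. If $(B,z)$ is bad, then (5) shows that $z\in P^\circ$, and that all points of $P^\circ$ are $4\theta$-minimizers of $\varphi_\tau$ on $X(\eta')$. By (b), we may assume that $P^\circ$ has a $\mu$-net of at most $K^{3pg'}$ points. The simplex of weights has a $\mu$-net, in the $1$-norm, of at most $K^{pg'}$ points.

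A bad pair is $\eta'$-critical. So for some points $z_0,\lambda^0$ of these nets,

$$\Big\|\nu\Pi_Vw+\Pi_V\sum_k\lambda^0_k\nabla\tilde f_k(z_0)\Big\|\le\eta'+L\mu+3H\mu\le K\mu .$$

This has probability at most $K^{4pg'}(\gamma/K)^r$.

There are at most $m^{2r}\le K^r$ sets $I$. Summing over $\tau$, $I$ and $B$ gives at most $K^{6pg'+\ell-gr}\le1/K$. The claim follows.

Now fix $v\in Y$. By (5) and (b), the set $Z_{\gamma'}(v)$ splits into at most $K^{3pg'}$ clusters of diameter at most $\delta$. In each cluster choose a pair $(B_0,z_0)$ with $|B_0|$ smallest, and let $D=\{i:s_i(z_0)\le\delta\}$. The claim gives $|D|<|B_0|+2r$.

Every pair $(B,z)$ of the cluster has $B\subset D$ and $|B|\ge|B_0|$. Thus $|D\setminus B|<2r$, and the cluster contains at most $(m+1)^{2r}\le K^r$ different sets $B$. Finally, $3pg'+r\le\ell/g+7pg'$. ∎

**Theorem 4.2.** *Suppose that (A1)–(A3) hold. There is an absolute constant $c$ such that, with probability at least $1-\varepsilon$,*

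$$N_\rho\le\Big(\frac{100\,m\,d\,p\,\rho L}{\sigma\varepsilon}\Big)^{c\,p^3\exp\sqrt{2\ln(50p)\ln m}} .$$

*Proof.* Let $Q=50p$, $g_j=Q^{j+1}$ and $\gamma_j=K^{-g_j}$. Define $\ell_0=m$ and $\ell_{j+1}=\ell_j/g_j+7pg_{j+1}$. By induction,

$$\ell_j\le\frac m{g_0\cdots g_{j-1}}+14pg_j .$$

Let $J$ be the least integer with $g_0\cdots g_{J-1}=Q^{J(J+1)/2}\ge m$. Then $J\le1+\sqrt{2\ln m/\ln Q}$, so $g_J\le Q^2\exp\sqrt{2\ln Q\ln m}$. By Lemma 4.1, with probability at least $1-pK^{-2}-4J/K\ge1-\varepsilon$, the event $\mathcal G$ holds and $\Lambda(\gamma_J)\le K^{1+14pg_J}$.

Choose one point of $Y$ in each grid cube of side $\gamma_J$ that meets $Y$. This gives at most $K^{2pg_J}$ points $v$. By Lemma 2.2, for every weakly efficient $z\in\mathbb B$ the pair $(I(z),z)$ lies in one of the sets $Z_{\gamma_J}(v)$. Hence $N_\rho\le K^{17pg_J}$. ∎

**Corollary 4.3.** *Suppose also that the objectives are linear. Almost surely on the event $E\subset\mathbb B$, the efficient set is a union of at most $N_\rho\big(2N_\rho(m+p)^{p^2}+1\big)^p$ convex sets. In particular, this bounds its number of connected components.*

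*Proof.* If $\dim V_B\ge p$, the projections of the $p$ objective vectors onto $V_B$ are almost surely linearly independent. By Lemma 2.2, the efficient set thus lies in at most $N_\rho$ polytopes $F\subset E$, each of dimension at most $p-1$ and with at most $m$ facets. Each polyhedron $D_F=f(F)+\mathbb R^p_+$ has at most $(m+p)^{p^2}$ facets.

By compactness, a value $v$ is dominated if and only if it is a nonminimal point of some $D_F$. This depends only on the cell containing $v$ in the arrangement of all the facet hyperplanes. An arrangement of $k$ hyperplanes in $\mathbb R^p$ has at most $(2k+1)^p$ cells of all dimensions. The efficient set is a union of convex sets of the form $F\cap f^{-1}(\text{cell})$. ∎

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $p\ge2$, let $m$ be sufficiently large, and let $0<\sigma\le1/m$. There is a problem (1) with $p$ linear objectives, at most $m$ variables and at most $m$ constraints, satisfying (A1) and (A2) with $L=1$, such that under (A3), with probability at least $3/4$:*

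1. *the feasible set lies in the ball of radius $m$;*
2. *there are at least $m^{\exp(c\sqrt{\ln m})}$ efficient points that have different active sets and lie in different connected components of the feasible set.*

The proof is in Section 5. Together, these results give (3).

**Corollary 4.5.** *Fix $p\ge2$. Let $\mathcal N(m)$ be the largest median of $N_\rho$ over all problems satisfying (A1)–(A3) with at most $m$ variables, at most $m$ constraints, $L=1$, $\rho=m$ and $\sigma=1/m$. Then $\ln\ln\mathcal N(m)=\Theta(\sqrt{\ln m})$.*

## 5. A family of problems with a large efficient set

In this section $K$ is a new large parameter, and $|\cdot|$ also denotes Lebesgue measure.

A pair $0\le y\perp s-y\ge0$ acts as an item of size $s$ that is either taken or left. Items of many different sizes produce many efficient points, but noise destroys very small sizes. Optimization can recreate them if other items are rewarded for filling the constraint. The attainable precision is limited by the size of the rewards.

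We get around this limit as follows. Among $N$ efficient points there is typically one at which a further constraint is tight to relative precision about $1/N$. Near that point, the constraint acts as a reward of size about $N$. Repeating this step squares the number of efficient points at each level.

### 5.1. Three lemmas on knapsack problems

Consider $T$ items with weights $e_t>0$ and costs $\kappa_t=c_t\omega_t$. Here $c_t>0$, and the $\omega_t$ are independent and uniform on $[0,1]$. A set $\pi$ of items has weight $e(\pi)$, cost $\kappa(\pi)$ and profit $P(\pi)=e(\pi)-\kappa(\pi)$. Its *loss* at a threshold $\tau\ge0$ is $\tau-P(\pi)$. Let $\pi(\tau)$ be the set of least loss among those of weight at most $\tau$. Almost surely it is unique for all $\tau$.

Put $\zeta_t=c_t/K$, and call these numbers the *margins*. We call $\tau$ *rigid* if $\pi=\pi(\tau)$ satisfies:

(R1) $e(\pi)\le(\tau-\min_t\zeta_t)_+$.

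(R2) For every set $\pi'$ and every $t\in\pi\triangle\pi'$, either $e(\pi')>\tau+\zeta_t$ or $P(\pi')<P(\pi)-\zeta_t$.

**Lemma 5.1.** *If $c_t\le\max\{\Delta,e_t/2\}$ for all $t$, then the nonrigid thresholds in $[0,\Delta]$ have expected measure at most $16T\Delta/\sqrt K$.*

*Proof.* Let $\beta=K^{-1/2}$. If $c_t>\Delta$, then $e_t>\Delta+\zeta_t$, and item $t$ can be ignored.

For any other $t$, let $U(\tau)$ be the best profit without item $t$, with $U=-\infty$ for $\tau<0$. The best profit with item $t$ is $U(\tau-e_t)+e_t-\kappa_t$. We exclude three sets of thresholds.

First, exclude those at which the two options differ by at most $2\beta c_t$. For each $\tau$ this has probability at most $4\beta$, because $U$ does not depend on $\omega_t$.

Second, exclude those for which some $\tau'\in\{\tau,\tau-e_t\}$ has $|\tau'|\le\zeta_t$. They have measure at most $4\beta\Delta$.

Third, exclude those for which such a $\tau'>\zeta_t$ has $U(\tau'+\zeta_t)-U(\tau'-\zeta_t)>\beta c_t$. The function $U$ is nondecreasing and $0\le U(\tau')\le\tau'$. So the integral of this difference over $[\zeta_t,\Delta]$ is at most $4\zeta_t\Delta$, and the set has measure at most $8\beta\Delta$.

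At a remaining threshold, for every $t$ one option wins by more than $2\beta c_t$. Moving the threshold by at most $\zeta_t$ changes each finite option by at most $\beta c_t$. Raising the threshold gives (R2). Lowering it by $\min_t\zeta_t$ preserves the winning option for every $t$, which gives (R1). ∎

For $0<\ell_0\le\Delta$, say that the weights *fill* $[\ell_0,\Delta]$ if every dyadic interval $[2^a,2^{a+1})$ that meets $[\ell_0/2,\Delta]$ contains at least four of them.

**Lemma 5.2.** *Suppose that the weights fill $[\ell_0,\Delta]$.*

(a) *For every $\tau\in[0,\Delta]$, the least loss is at most $\ell_0+\sum_tc_t$.*

(b) *If $c_t\le e_t/K$ for all $t$, then $|\{\tau\in[0,\Delta]:\tau-e(\pi(\tau))>\ell_0\}|\le2T\Delta/K$.*

*Proof.* Discard the weights above $\Delta$ and order the others as $e_1\le\dots\le e_{T'}$. Let $\ell_k=\ell_0+e_1+\dots+e_k$. Filling gives $e_k\le\ell_{k-1}$ and $\ell_{T'}\ge\Delta$. On $[0,\Delta]$ define

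$$D_k(\tau)=\min\{\kappa(\pi)+(\tau-e(\pi)-\ell_k)_+:\ \pi\subset\{k+1,\dots,T'\},\ e(\pi)\le\tau\}.$$

Then $D_{T'}=0$. We also have $0\le D_{k-1}-D_k\le\kappa_k$. For the second inequality, add item $k$ if it fits; if it does not fit, the positive part is already zero. The least loss is at most $\ell_0+D_0$, which proves (a).

For (b), split $[0,\Delta]$ into at most $2\Delta/e_k$ intervals of length at most $e_k\le\ell_{k-1}$. Extend each function in the minimum defining $D_{k-1}$ by $+\infty$ to the left of $e(\pi)$. Each of these functions is monotone on each interval. Hence, on each interval, $D_{k-1}$ is the minimum of a nondecreasing and a nonincreasing function.

The positive variation of $D_{k-1}$ on such an interval is therefore the supremum of its increments between two points. It exceeds that of $D_k$ by at most $\kappa_k$. Summing over the intervals and over $k$, the positive variation of $D_0$ is at most $2T\Delta/K$.

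The set in (b) is a finite union of intervals on which $\pi(\tau)$ is constant and $D_0(\tau)=\tau-P(\pi(\tau))-\ell_0$. Thus $D_0$ has slope one there, and (b) follows. ∎

**Lemma 5.3.** *Let $s$ have a nonincreasing density on $[0,\infty)$.*

(a) *For a fixed knapsack problem, $s-e(\pi(s))$ has a nonincreasing density.*

(b) *Let $\mathcal B\subset[0,\infty)$ be a random set, independent of $s$, with $\mathbb E|\mathcal B\cap[0,\Delta]|\le\beta\Delta$ for all $\Delta$. Then $\mathbb P(s\ge|a|,\ s+a\in\mathcal B)\le2\beta$ for every real $a$.*

*Proof.* The law of $s$ is a mixture of uniform laws on intervals $[0,\Delta]$, so it suffices to consider these. For (a), the thresholds at which a given $\pi$ is optimal form an interval with left endpoint $e(\pi)$. For (b), the event is empty if $\Delta<|a|$, and otherwise $s+a\le2\Delta$. ∎

### 5.2. The construction

Let $J=\lfloor c_0\sqrt{\ln K}\rfloor$, where $c_0>0$ is a small constant. There are *levels* $j=1,\dots,J$. Level $j$ consists of the *stages* $l$ with $21(j-1)<l\le21j$. Put

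$$R_j=K^{11\cdot2^j},\qquad \Xi=\lceil10\log_2R_J\rceil,\qquad T=4\Xi^2 .$$

Write $R(l)=R_j$ for a stage $l$ of level $j$, and $R(0)=R_1$. Then $K^{l+1}\le R(l)$ and $R_{j+1}=R_j^2$. Let $\delta_0=1$ and $\delta_l=\delta_{l-1}R(l)^{-3}$.

**Nodes.** We build a forest. Each node $i$ has a *generation* $g(i)\ge0$. For each stage $1\le l\le g(i)$, it has $T$ children of generation $l-1$, called its *digits of stage $l$*. The roots are:

- for each level $j$ and each $g$ with $21(j-1)<g\le21j-5$, $T$ nodes of generation $g$; together these form *menu $j$*;
- for each stage $l$, one *cap* $k_l$ of generation $l$;
- for each level $j<J$, one *link* $h_j$ of generation $21j$.

A tree of generation $g$ has $(T+1)^g$ nodes. So the total number $n$ of nodes satisfies $\ln n=O(J(J+\ln\ln K))$. We fix $c_0$ so that $n\le K^{1/4}$ for large $K$.

Digits and menu nodes are called *items*. Each item $t$ has a follower variable $y_t$. The leader variables are $x_2,\dots,x_J$.

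**Random data.** All the following choices are independent.

- Each node has $q_i$ uniform on $[0,1]$, and each item has $\omega_t$ uniform on $[0,1]$.
- A digit has $\alpha_t=R(g(t))^3$ and $a_t=2^{-\xi}$, with $\xi$ uniform on $\{0,\dots,\Xi\}$.
- A menu node has $\alpha_t=2^\xi$, with $\xi$ uniform on $\{0,\dots,\lfloor6\log_2R(g(t))\rfloor\}$.

For $0\le l\le g(i)$, let $s_i^l(y)$ be $q_i$ minus the sum of $a_ty_t$ over the digits of $i$ of stages at most $l$. Put $s_i=s_i^{g(i)}$ and

$$\Phi_l(y)=\sum_{g(i)\ge l}s_i^l(y)+\sum_{t\text{ digit of stage }l}\frac{\delta_l}{\delta_{l-1}\alpha_t}\,\omega_ty_t .$$

Let $\Psi_j$ be obtained from $R_j^{15}\sum_{l\text{ in level }j}\Phi_l$ by deleting the constant term and the digits of earlier levels. It is a linear form in the digits of level $j$, with coefficients of modulus at most $22R_j^{15}$. Let $X_j$ be the sum of $y_t$ over menu $j$.

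**Example 5.4.** The constraints are

$$0\le y_t\ \perp\ s_t(y)-y_t/\alpha_t\ge0\qquad\text{for each item }t, \tag{6}$$

$$R(l)^{-10}\sum_{\text{items, }g(t)>l}y_t\le s_{k_l}(y)\qquad\text{for each stage }l, \tag{7}$$

$$R_j^{-45}\big(\Psi_{j+1}(y)+R_j^{-16}X_j(y)-x_{j+1}\big)\le s_{h_j}(y),\quad 0\le x_{j+1}\le1\qquad\text{for }j<J. \tag{8}$$

The objectives are

$$f_1=\Psi_1+\sum_jx_j+\sum_{t\text{ in a menu}}y_t,\qquad f_2=\Psi_1+\sum_jx_j-\sum_{t\text{ in a menu}}(1-\omega_t/K)\,y_t .$$

We allow every objective coefficient to have an arbitrary error of modulus at most $K^{-3}$.

By (6), $y_t$ equals $0$ or the *size* $\alpha_ts_t(y)$. The size depends only on the digits of $t$. So $y$ takes finitely many values on the feasible set.

### 5.3. The reference points

Define the digits of a vector $y^*$ stage by stage, and write $s_i^{l*}=s_i^l(y^*)$ and $s_i^*=s_i(y^*)$. At node $i$ and stage $l$, consider the knapsack problem on the digits of $i$ of that stage, with

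$$e_t=a_t\alpha_ts_t^*,\qquad c_t=(\delta_l/\delta_{l-1})s_t^*,\qquad \tau=s_i^{(l-1)*} .$$

Give the digits in $\pi(\tau)$ their full size and set the others to zero. The loss is the contribution of node $i$ to $\Phi_l$.

Menu $j$ defines a knapsack problem with $e_t=\alpha_ts_t^*$ and $c_t=e_t/K$. For $j<J$, put

$$\bar\ell_j=2\delta_{21j}R_j^{16},\qquad \tau_j=R_j^{61}s_{h_j}^*-R_j^{16}\Psi_{j+1}(y^*)+\bar\ell_j .$$

**Lemma 5.5.** *With probability $1-O(n/\sqrt K)$ the following statements hold.*

(i) *We have $\delta_l/R(l)\le s_i^{l*}\le\delta_lR(l)$ for all $0\le l\le g(i)$. Every knapsack problem of stage $l$ has a rigid threshold, margins at least $\delta_l/R(l)$, and loss at most $\delta_lR(l)$.*

(ii) *For each stage $l$, the digits of stage $l$ and the items of generation at least $l$ have size at most $\delta_lR(l)^8$ at $y^*$.*

(iii) *For $j<J$, the threshold $\tau_j$ is nonnegative and rigid for menu $j$, and $\tau_j-e(\pi(\tau_j))\le\bar\ell_j$.*

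(iv) *At least $R_J$ different sets are optimal at rigid thresholds of menu $J$.*

*Proof.* By Lemma 5.3(a), every $s_i^{l*}$ has a nonincreasing density. It depends only on $q_i$ and on the subtrees of the digits of $i$ of stages at most $l$.

We also use the following fact. If each of $T$ independent weights falls in a given interval with probability at least $1/(\Xi+1)$, then fewer than four do so with probability at most $4e^{-\Xi/2}$. A union bound over $5\Xi$ intervals gives at most $1/K$.

(i) We prove by induction that

$$\delta_lK^{-l-1}\le s_i^{l*}\le\delta_lK^{l+1}. \tag{9}$$

For $l=0$ this fails with probability $1/K$ at each node. Assume (9) at stage $l-1$.

The digits of stage $l$ have sizes between $\delta_{l-1}R(l-1)^2$ and $\delta_{l-1}R(l-1)^4$, and these sizes are independent of their coefficients $a_t$. For each dyadic interval meeting $[\delta_l/2,\delta_{l-1}K^l]$, one value of $a_t$ puts the weight $e_t$ in that interval. So the weights at a given node fill $[\delta_l,\delta_{l-1}K^l]$, except with probability $1/K$.

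We have $\delta_lK^{-l}\le c_t\le\delta_lK^l$. By Lemma 5.2(a), the loss is at most $\delta_l+T\delta_lK^l\le\delta_lK^{l+1}$. This gives the upper bound in (9).

The threshold is independent of the knapsack data, and it is at least $\delta_{l-1}K^{-l}\ge\max_tc_t$. Apply Lemmas 5.1 and 5.3(b) to the nonrigid thresholds above $\delta_{l-1}K^{-l}$. The threshold is rigid except with probability $32T/\sqrt K$. The margins are at least $\delta_lK^{-l-1}$, so (R1) gives the lower bound in (9). There are at most $n/T$ such knapsack problems.

(ii) A digit of stage $l$ has size at most $\delta_{l-1}R(l-1)^4\le\delta_lR(l)^7$. An item of generation $g\ge1$ has size at most $\delta_gR(g)^7=\delta_{g-1}R(g)^4$. This is at most $\delta_lR(l)^8$ if $g\ge l$ and $g$ lies in the level of $l$ or in the next level. If $g$ lies in a still later level $j'$, use $\delta_{g-1}\le\delta_lR_{j'-1}^{-63}$ and $R(g)^4=R_{j'-1}^8$.

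(iii) Write $R=R_j$ and $\delta=\delta_{21j}$. By (i), the random factor $\alpha_t$ can place a menu weight of generation $g$ in any dyadic interval meeting $[\delta_gR,\delta_gR^4]$. These ranges cover $[\delta R^{16},\delta R^{64}]$. So the weights fill $[2\delta R^{16},\delta R^{64}]$, except with probability $1/K$.

Let $\mathcal B$ be the set of thresholds $\tau\in[0,\delta R^{64}]$ that are nonrigid or have $\tau-e(\pi(\tau))>2\delta R^{16}$. The menu has $16T$ items. Given filling weights, Lemmas 5.1 and 5.2(b) yield

$$\mathbb E|\mathcal B\cap[0,\Delta]|=O(T\Delta/\sqrt K)\quad\text{for all }\Delta. \tag{10}$$

Write $\tau_j=s+a$ with $s=R^{61}s_{h_j}^*$. By (i), $\delta R^{60}\le s\le\delta R^{62}$. By (ii), $|\Psi_{j+1}(y^*)|\le22n\delta R^{38}$, so $|a|\le\delta R^{56}$. Hence $s\ge|a|$ and $\tau_j\le\delta R^{64}$.

The variable $s$, the shift $a$ and menu $j$ depend on disjoint collections of trees. Indeed, $a$ depends only on trees whose roots have generation above $21j$. Lemma 5.3(b) now gives $\tau_j\notin\mathcal B$, except with probability $O(T/\sqrt K)$.

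(iv) Estimate (10) also holds for $j=J$. By Markov's inequality, $\mathcal B$ covers at most half of $[0,\delta R^{64}]$, except with probability $O(T/\sqrt K)$. Each optimal set accounts for measure at most $2\delta R^{16}$ of the remainder. So there are at least $R^{48}/4\ge R$ such sets. ∎

Assume from now on that (i)–(iv) hold. For $j<J$, select the set $\pi_j=\pi(\tau_j)$ in menu $j$. In menu $J$, select any set $\pi_J$ from (iv). This completes $y^*$. Put

$$x_{j+1}^*=R_j^{-16}\big(e(\pi_j)-\tau_j+\bar\ell_j\big)\in[0,2\delta_{21j}].$$

The point $z^*=(x^*,y^*)$ satisfies (6). It satisfies (7) by (i) and (ii), and it satisfies the first inequality in (8) with equality.

**Lemma 5.6.** *If $z=(x,y)$ is feasible, $f_1(z)\le f_1(z^*)$ and $f_2(z)\le f_2(z^*)$, then $z=z^*$.*

*Proof.* We show by induction on $j$ that $y$ and $y^*$ agree on the digits and on the menu of level $j$. Assume this for all earlier levels. Put

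$$R=R_j,\qquad W=\sum_{j'>j}x_{j'},\qquad W'=R^{-45}W,\qquad D=\Psi_j(y)-\Psi_j(y^*).$$

Since (8) is tight at $z^*$, we have $x_{j'}\ge x_{j'}^*$ for $2\le j'<j$, and $x_j-x_j^*\ge D$ if $j\ge2$. The coefficients of the leader variables lie in $[1/2,2]$, and $\sum_{j'>j}x_{j'}^*\le4\delta_{21j}$. Suppose that $D\ge D_1-D_2$ with $D_1,D_2\ge0$. Then $\Psi_1$ and the leader variables together contribute at least

$$D_1/2-2D_2+W/2-8\delta_{21j} \tag{11}$$

to each difference $f_k(z)-f_k(z^*)$.

*Preliminary estimates.* For a stage $l$ of level $j$, let $S_l$ be the sum of $s_i^l(y)$ over the nodes of generation at least $l$ that are not links. All these terms are nonnegative. By (6) and (7),

$$\sum_{\text{items, }g(t)\ge l}y_t\le R^{10}S_l. \tag{12}$$

By (8), we have $s_{h_{j'}}\ge-R_{j'}^{-45}(x_{j'+1}+|\Psi_{j'+1}|)$. For $j'\ge j$, the form $\Psi_{j'+1}$ involves only items counted in (12), and its coefficients have modulus at most $22R_{j'}^{30}$. Since $s^l_{h_{j'}}\ge s_{h_{j'}}$, we obtain

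$$\sum_{j'\ge j}\big(-s^l_{h_{j'}}(y)\big)_+\le W'+R^{-4}S_l,\qquad \Phi_l(y)\ge S_l/2-W'. \tag{13}$$

By (i), $\Phi_l(y^*)\le n\delta_lR$.

Let $m_k(\pi)$ be the contribution to $f_k$, errors included, of a subset $\pi$ of menu $j$ with the sizes it has at $y^*$. Suppose that $\pi\ne\pi_j$, and let $t$ be the heaviest item in $\pi\triangle\pi_j$. Without errors, $m_1=e$ and $m_2=-P$. So (R2) gives a difference above $e_t/K^2$ in one of the two objectives. The errors change this difference by at most $nK^{-3}e_t$. Also $e_t\ge\delta_{21j-5}/R=\delta_{21j}R^{14}$. Therefore

$$\max_{k=1,2}\big(m_k(\pi)-m_k(\pi_j)\big)\ge\delta_{21j}R^{13}\qquad(\pi\ne\pi_j). \tag{14}$$

*Step 1: the digits agree.* Suppose that $l$ is the first stage of level $j$ at which the digits of $y$ and $y^*$ differ. Write $\delta=\delta_l$ and $S=S_l$. All items of generation below $l$ have the same size at $y$ and at $y^*$. We claim that

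$$\Phi_l(y)-\Phi_l(y^*)\ge\frac\delta{2R}+R^{-4}S-R^5W'. \tag{15}$$

If $S+R^4W'\ge R^2\delta$, this follows from (13), because

$$(\tfrac12-R^{-4})S+(R^5-1)W'\ge R^2\delta/4\ge n\delta R+\delta/(2R).$$

Otherwise, (13) shows that every residual of stage $l$ exceeds $-\delta/R^2$. So at every node, the digits chosen by $y$ exceed the threshold by less than any margin. By (R2), the loss increases by at least $\delta/R$ at each node where the choices differ, and it is unchanged at the other nodes. Since $R^{-4}S<\delta/R^2$, (15) follows again.

For earlier stages of level $j$, the values of $\Phi$ at $y$ and $y^*$ agree. For each later stage of that level, (13) bounds the difference from below by $-W'-n\delta R^{-2}$. Thus

$$D\ge R^{14}\delta/4+R^{11}S-R^{-24}W .$$

Let $\pi$ be the set of items in menu $j$ that have generation below $l$ and are positive at $y$. By (14), there is $k\in\{1,2\}$ with $m_k(\pi)\ge m_k(\pi_j)$.

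The remaining items that can affect $f_k(z)-f_k(z^*)$ are the digits of stage $l$ and the items of generation at least $l$. Apart from $\Psi_1$, their coefficients have modulus at most $2$. By (12) and (ii), they contribute at least $-2R^{10}S-2n\delta R^8$. Together with (11), this gives

$$f_k(z)-f_k(z^*)\ge\delta\big(R^{14}/8-2nR^8-8\big)+S\big(R^{11}/2-2R^{10}\big)+W\big(\tfrac12-2R^{-24}\big)>0,$$

a contradiction.

*Step 2: the menu agrees.* Now $D=0$, and the items of menu $j$ have the same sizes at $y$ and $y^*$. Put $l=21j$ and $\delta=\delta_l$. Then $S_l\le n\delta R$ by (i). If $y$ selects a set other than $\pi_j$, then (11), (12), (14) and (ii) give, for some $k$,

$$f_k(z)-f_k(z^*)\ge\delta\big(R^{13}-2nR^{11}-2nR^8-8\big)>0,$$

a contradiction. This completes the induction.

Thus $y=y^*$. By (8), $x\ge x^*$. The objective coefficients of $x$ are positive, so $x=x^*$. ∎

**Proof of Theorem 4.4.** Take $K=m^{1/336}$. Example 5.4 has the form (1), with at most $n$ variables and at most $4n\le m$ constraints. Divide the objectives by $K^{332}$, and divide each constraint containing some $q_i$ by $K$. Then (A1) and (A2) hold with $L=1$. For $p>2$, add objectives $\bar f_k=0$.

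Now apply the perturbation (A3). With probability $1-o(1)$, all entries of $\xi_0,\xi_1,\xi_2$ have modulus at most $K$. In the original units, the errors in $f_1$ and $f_2$ are then at most $K^{-3}$.

Translate the variables so that their lower bounds are again zero. This changes the objectives by constants. Together with the noise in the other rows, it shifts each $q_i$, and each bound $x_j\le1$, by at most $K^{-333}$. The latter bounds remain inactive at $z^*$.

The shifts do not depend on $q$. Conditionally on all other data, the new vector $q$ is therefore uniform on a slightly translated unit cube. Its law is within total variation distance $nK^{-333}$ of the uniform law on the unit cube. Hence Lemmas 5.5 and 5.6 apply with probability $1-o(1)$.

They give at least $R_J$ efficient points, one for each choice of $\pi_J$. These points have different active sets. They lie in different components of the feasible set, because $y$ takes finitely many values there. By (6) and by (7) with $l=1$, each coordinate of a feasible point has modulus at most $3R_1^{10}$. So the feasible set lies in the ball of radius $K^{221}\le m$.

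Finally,

$$R_J=m^{(11/336)2^J}\ge m^{\exp(c\sqrt{\ln m})}$$

for a suitable $c>0$. By averaging, some fixed choice of the data in Section 5.2 has these properties with probability at least $3/4$ over (A3). ∎

## 6. Conclusion

For affine equilibrium constraints, a fixed number of smooth objectives and polynomially bounded parameters, a small perturbation reduces the number of efficient active sets from exponential to $\exp(\exp(\Theta(\sqrt{\ln m})))$ in the worst case. The polynomial bounds for linear and integer programs therefore do not extend to MOPECs, even with two linear objectives. For linear objectives on a bounded feasible set, the same growth describes the number of components that a continuation method must enter.

Theorem 4.2 holds with high probability and does not give a subexponential bound on the expectation. It limits the size of the efficient set, not the time needed to find it. We leave open the exact constant in the inner exponent and the case of nonlinear equilibrium constraints.
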